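# Minimal Decomposable Models in Nearly Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Run on a strictly positive distribution, and deleting only edges that cost nothing in KL divergence, backward selection stops at a *minimal triangulation* of the distribution's independence graph. We show that, given this graph, such a model can be found without taking the steps one after another. Our main contribution is a Las Vegas CRCW PRAM algorithm that computes a minimal triangulation of any graph with $n$ vertices and $m$ edges, represented by an elimination ordering. With high probability it has depth $O(\log^5 n)$ and work $(n+m)\log^{O(1)} n$. The best published algorithm of polylogarithmic depth that we know uses $O(nm)$ processors.

We also show that, under the Orthogonal Vectors conjecture, two nearby problems need essentially quadratic time: testing whether a given ordering is minimal, and finding a minimal ordering for a mixed graph under strong decomposability.

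## 1 Introduction

Decomposable models are the undirected graphical models whose graphs are chordal. Their maximum likelihood estimates and entropies have closed forms, which makes them a convenient space for model search. The usual search is stepwise, adding or deleting one edge at a time while keeping the graph chordal. Deshpande, Garofalakis and Jordan [DGJ01] showed how to maintain the eligible edges in $O(n^2)$ time per step, with the aim of applying these models to large problems.

However cheap a step may be, backward selection can take $\Theta(n^2)$ of them, each depending on the last. Its destination is easier to describe than its path. If a positive distribution has independence graph $G$, the inclusion-minimal decomposable models containing it are the minimal triangulations of $G$ (cf. [MM10]). Forward-backward search reaches the same models in the large-sample limit when the distribution is faithful to $G$ [AW08]. We ask how much work is needed to reach such a model from $G$, and how much of that work must be sequential.

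Minimal triangulation has a long history [Heg06]. Rose, Tarjan and Lueker [RTL76] solved it in $O(nm)$ time. Fast matrix multiplication later gave $O(n^{2.69})$ [KS06] and $O(n^\omega\log n)$ [HTV05], where $\omega$ is the matrix multiplication exponent. In parallel, Klein [Kle96] found elimination orderings in polylogarithmic time with $O(n+m)$ processors for graphs that are already chordal. For arbitrary graphs, Dahlhaus and Karpinski [DK94] obtained $O(\log^3 n)$ time with $O(nm)$ processors. We show that, up to logarithmic factors and with randomization, arbitrary graphs are no harder than chordal ones.

**Theorem 1.1** There is a Las Vegas CRCW PRAM algorithm that computes a minimal elimination ordering of any graph with $n$ vertices and $m$ edges. For any fixed $a>0$, with probability at least $1-n^{-a}$ it has depth $O(\log^5 n)$ and work $(n+m)\log^{O(1)}n$.

Minimality here is with respect to inclusion. The theorem does not bound clique sizes, and we have not optimized the logarithmic factors.

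Like earlier algorithms, ours splits the graph at minimal separators and turns them into cliques. Nearly linear work requires these cliques to remain implicit, but finding a non-edge in a union of even polylogarithmically many cliques is the Orthogonal Vectors problem. Our first new ingredient is a representation that avoids this problem: between updates, *the vertices lying in two or more implicit cliques are pairwise adjacent*. The second is a procedure that makes progress on every piece of the graph using only polylogarithmically many separators.

Three ideas are borrowed. Measuring progress by non-edges is from [HTV05]. The division into low and high degrees in Appendix B.2 follows [Kle96]. The last case in Appendix C adapts an argument about potential maximal cliques from [BT01].

Section 2 describes the splits that preserve minimality. Section 3 presents the data structure and its updates, and Section 4 uses it to split a graph in a balanced way. Section 5 analyzes the overall procedure. Sections 6 and 7 treat backward selection and mixed graphs, and Section 8 concludes.

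## 2 Splits That Preserve Minimality

A *triangulation* of a graph $\Gamma$ is a chordal supergraph on the same vertices. It is *minimal* if it properly contains no other triangulation. An ordering of the vertices is *perfect* for a graph if the later neighbors of every vertex form a clique. A graph is chordal iff it has a perfect ordering. The *filled graph* of an ordering is the smallest supergraph of $\Gamma$ for which that ordering is perfect. The ordering is a *minimal elimination ordering* if its filled graph is a minimal triangulation.

For a vertex set $A$, let $N(A)$ be the set of vertices outside $A$ with a neighbor in $A$, and let $N[A]=A\cup N(A)$. Two sets are *apart* if they are disjoint and no edge joins them. A component $D$ of $\Gamma-Z$ is *full* if $N(D)=Z$. The set $Z$ is a *minimal separator* if there are at least two full components. Cliques and separators may be empty; connected sets may not.

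**Lemma 2.1** Let $A$ and $B$ be connected and apart. Let $A'$ be the component of $\Gamma-N[B]$ containing $A$, and put $Z(A,B)=N(A')$. Then $Z(A,B)$ is a minimal separator contained in $N(B)$, and $A$ and $B$ lie in different components of $\Gamma-Z(A,B)$. Each component either contains $A$ or is apart from it, and likewise for $B$.

**Proof:** We have $N(A')\subseteq N(B)$, so $A'$ and the component containing $B$ are distinct and full. Distinct components are apart. ∎

Given a clique $C$ of $\Gamma$, a *solution* of $(\Gamma,C)$ is an ordering of the vertices outside $C$ which, followed by $C$, is perfect for some minimal triangulation of $\Gamma$. A solution of $(G,\emptyset)$ is thus a minimal elimination ordering of $G$.

For a component $D$ of $\Gamma-Z$, let $\Gamma_D$ be the subgraph induced by $N[D]$, with $N(D)$ made into a clique. Put $C_D=C$ if $C$ meets $D$, and $C_D=N(D)$ otherwise. The next theorem restates a known decomposition [KKS97, PS97] in terms of orderings. Proofs of it and of the following lemma are in Appendix A.

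**Theorem 2.1** Let $Z$ be a minimal separator or a clique, and let $\sigma_D$ be a solution of $(\Gamma_D,C_D)$ for each component $D$ of $\Gamma-Z$. A solution of $(\Gamma,C)$ is obtained as follows.

1. If $C\subseteq Z$, list all the $\sigma_D$ and then $Z\setminus C$.
2. If $C$ meets a component $D_1$, list the $\sigma_D$ with $D\ne D_1$, then $Z\setminus N(D_1)$, and then $\sigma_{D_1}$.

**Lemma 2.2** Partition the vertices into classes whose members have equal closed neighborhoods. Keep one representative of each class, chosen in $C$ when possible, and call the result $(\Gamma',C')$. A solution of $(\Gamma',C')$ extends to one of $(\Gamma,C)$ by placing each deleted vertex outside $C$ just before its representative, or at the end if the representative is in $C$.

## 3 Representing the Subproblems

### 3.1 Definition and Properties

**Definition:** An *instance* consists of a vertex set $V$, a list of subsets of $V$ called *items*, and three sets $P,Q,C$. An item is either an edge of the input graph or a *patch*, and a patch is either *active* or *passive*. The graph $\Gamma$ of the instance joins two vertices iff they share an item. We require that $P$, $Q$ and $C$ be cliques of $\Gamma$, and that:

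- **(I1)** Every vertex lying in two or more passive patches belongs to $P$.
- **(I2)** Each active patch is assigned to $P$ or to $Q$ and is contained in that clique. At most one is assigned to each.

The task is to solve $(\Gamma,C)$. Initially the items are the edges of $G$, and $P=Q=C=\emptyset$. An instance without active patches is *settled*. In a settled instance, $Q$ may be replaced by any clique.

The *load* of a vertex is the number of items containing it. The *size* $s$ of an instance is $|V|$ plus the sum of the loads.

**Lemma 3.1** Each of the following *basic operations* takes $O(\log n)$ depth and $O(s\log n)$ work.

1. Given $U\subseteq V$, find the components of $\Gamma[U]$ and all their neighborhoods. Find a spanning tree of a component, and its preorder from a given root.
2. Given numbers on the vertices, find the minimum over every closed neighborhood.
3. Given $U$, compute $|N(v)\cap U|$ for all $v$. Given $U$ and $U'$, find distinct nonadjacent vertices $u\in U$ and $u'\in U'$ if there are any.

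The third operation is the reason for (I1) and (I2). The proof is in Appendix B.1.

### 3.2 Cutting an Instance

Let $Z$ be a minimal separator or a clique. A *cut* at $Z$ is *allowed* if every component of $\Gamma-Z$ misses $P$ or misses $Q$. We use three kinds of allowed cut:

- any $Z(A,B)$ in a settled instance, after setting $Q=\emptyset$;
- $Z(A,B)$ where one of $A,B$ meets $P$ and the other meets $Q$;
- $Z=P$ or $Z=Q$.

The cut creates a *child* for each component $D$. Its vertex set is $N[D]$, and $C$ becomes $C_D$. Its items are those meeting $D$, together with one new active patch
$$Z_D=\{v\in N(D): v\text{ lies in an item that misses }D\}.$$
One of $P,Q$ that misses $D$ is replaced by $N(D)$, and $Z_D$ is assigned to it. The other is intersected with $N[D]$. Empty patches are discarded.

**Lemma 3.2** An allowed cut has the following properties.

1. Each child is an instance with graph $\Gamma_D$. If $Z$ is a minimal separator, then $Z_D=N(D)$.
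2. A vertex of $P$ that survives in a child stays in $P$, and likewise for $Q$. Each new edge lies inside the new $P$ or the new $Q$.
3. No load increases, and the children have total size $O(s)$.
4. Let $\Psi=\sum_v\max(\mathrm{load}(v)-2,0)$. The sum of $\Psi$ over the children is at most $\Psi$ of the parent.

**Proof:** Items are cliques, so an item meets at most one component $D$, and then lies in $N[D]$.

If $Z$ is a minimal separator, each vertex of $N(D)$ has a neighbor in a full component other than $D$. Hence $Z_D=N(D)$. If $Z$ is a clique, a vertex of $N(D)\setminus Z_D$ keeps all its items and so remains adjacent to the rest of $N(D)$. In both cases the child has graph $\Gamma_D$.

The surviving part of the replaced clique lies in $N(D)$, which gives part 2 and (I1). The active patch previously assigned to that clique misses $D$ and disappears, which gives (I2).

A vertex entering $Z_D$ loses an item, so its load does not increase. Each vertex of $N(D)$ lies in an item meeting $D$, which bounds the total size.

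For part 4, consider a vertex of $Z$ with load $d$. If it appears in no child, or one child inherits all its items, its contribution does not increase. Otherwise its loads in the children containing it are $d_i+1$, where $1\le d_i<d$ and $\sum d_i\le d$. Whether there is one such child or several, $\sum(d_i-1)\le d-2$. Vertices outside $Z$ keep their loads. ∎

### 3.3 Updating the Two Cliques

The next two procedures make a sequence of cuts. After each cut they continue in one child, and their guarantees hold whichever child is chosen. From now on, a vertex set defined before a cut is understood to be intersected with the current vertex set.

SETTLE makes the active patches passive.

1. While there are distinct nonadjacent $x\in P$ and $y\in Q$, each lying in some passive patch, cut at $Z(\{x\},\{y\})$.
2. Let $\Pi$ be the union of the passive patches. Replace $P$ by $(P\cap Q)\cup((P\cup Q)\cap\Pi)$, make all patches passive, and set $Q=\emptyset$.

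**Lemma 3.3** SETTLE produces a settled instance whose clique $P$ contains the original $P\cap Q$. It creates at most two passive patches. At each of its cuts, every child has fewer passive patches than the parent.

**Proof:** At a cut, each component misses $N[x]$ or $N[y]$. Its child therefore loses a passive patch containing $x$ or $y$.

Consider two vertices of the set formed in Step 2 that are neither both in $P$ nor both in $Q$. One is in $P\cap\Pi$ and the other in $Q\cap\Pi$, so they are adjacent because Step 1 has ended. The set is therefore a clique. By (I1) and (I2), it contains every vertex lying in two patches of any kind. It contains the original $P\cap Q$ by Lemma 3.2(2). ∎

The second procedure, RESOLVE, moves both cliques into their intersection. It is described in Appendix B.2.

**Lemma 3.4** Starting from cliques $P_0,Q_0$, RESOLVE uses $O(\log n)$ basic operations and allowed cuts at minimal separators, and reaches an instance with $P_0\cup Q_0\subseteq P\cap Q$. It creates no passive patches. Every surviving edge that it added lies inside the final $P$ or the final $Q$.

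## 4 Balanced Splitting

The algorithm works in *phases*. Put
$$L=\lceil100\ln n\rceil+1,\qquad \eta=\frac1{256L}.$$

A phase starts with an instance having $\mu>0$ non-edges. A non-edge passes to at most one child of a cut. After each cut, the phase continues in the child with more than $(1-\eta)\mu$ non-edges, and it ends if there is none. All other children become independent recursive calls.

Give each vertex a *weight* $w(v)$, equal to its number of non-neighbors at the start of the phase divided by $2\mu$. A set of weight $x$ then meets between $x\mu$ and $2x\mu$ of the original non-edges. This has two consequences.

- **(E1)** If $B$ is connected and $w(B)\ge\eta$, then after a cut at $Z(A,B)$ the phase can continue only in the child containing $B$. If also $w(A)\ge\eta$, the phase ends.
- **(E2)** If all components at a cut have weight at most $1/4$, the phase ends, since every non-edge of $\Gamma_D$ meets $D$.

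### 4.1 Breaking the Graph with Few Cliques

The first stage is the only randomized part of the algorithm. Its proof is in Appendix C.

**Lemma 4.1** Start from a settled instance. With high probability, after at most $L$ rounds either the phase has ended, or we have a settled instance and at most $2L$ cliques whose removal leaves only components of weight less than $\eta$. A round makes at most one cut, followed by SETTLE. Apart from SETTLE, it takes $O(\log n)$ depth and $O(s\log^2n)$ work.

### 4.2 Reducing to One Clique

**Lemma 4.2** Let $V\setminus\Omega$ be partitioned into *cells* of weight at most $\theta$. Let $R_1,\dots,R_q\subseteq V\setminus\Omega$ be disjoint cliques, with $q\ge2$, such that every edge between different cells lies inside some $R_i$. With $O(1)$ basic operations and sorts, we can find one of the following:

1. two connected sets that are apart, have weight at least $\theta$ each, and meet two different cliques $R_i$ and $R_j$;
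2. an index $i$ such that all components of $\Gamma-(\Omega\cup R_i)$ have weight at most $4(q-1)\theta$.

**Proof:** Call the components of $\Gamma-(\Omega\cup R_1\cup\dots\cup R_q)$ *fragments*. A fragment and its neighbors outside $\Omega$ lie in a single cell. Let $R_i^+$ consist of $R_i$ and the fragments adjacent to it.

The part of $R_i^+$ in any collection of cells is empty, or is connected and meets $R_i$. For $i\ne j$, the parts of $R_i^+$ and $R_j^+$ in disjoint collections of cells are apart. Indeed, an edge between them would lie inside some $R_l$, whereas $R_i^+$ meets $R_l$ only if $l=i$, and $R_j^+$ only if $l=j$.

Suppose that $w(R_i^+),w(R_j^+)\ge4\theta$ with $i\ne j$. Let $\alpha_c$ and $\beta_c$ be their weights in cell $c$. Sort the cells with $\alpha_c>0$ by increasing $\beta_c/\alpha_c$, and take the shortest prefix with $\sum\alpha_c\ge\theta$. This sum is less than $2\theta$. The prefix thus holds at most half of $w(R_i^+)$, and by the sorting at most half of $w(R_j^+)$. The part of $R_i^+$ in the prefix and the part of $R_j^+$ in all other cells give outcome 1.

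Otherwise choose $i$ so that $w(R_j^+)<4\theta$ for all $j\ne i$. A component of $\Gamma-(\Omega\cup R_i)$ is either a fragment or a subset of $\bigcup_{j\ne i}R_j^+$. This gives outcome 2. ∎

Figure 1 applies the lemma twice: first to pass from many cliques to two, and then from two to one.

---

**Input:** an instance with $\mu>0$ non-edges
**Output:** recursive calls, each with at most $(1-\eta)\mu$ non-edges
**begin**

1. compute the weights and run SETTLE.
2. apply Lemma 4.1, obtaining cliques $U_1,\dots,U_h$. Record the components of $\Gamma-\bigcup U_j$ as cells.
3. **for** $j=1,\dots,h$ **do** set $Q\leftarrow U_j$, run RESOLVE, and run SETTLE.
4. apply Lemma 4.2 with $\Omega=P$, $\theta=\eta$ and $q=4L$. The $R_i$ are the parts outside $P$ of the patches created in Step 3, padded with empty sets.
5. in outcome 1, cut between the two sets and stop. In outcome 2, set $Q\leftarrow R_i$.
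6. record the components of $\Gamma-(P\cup Q)$ as the new cells, and run RESOLVE.
7. apply Lemma 4.2 with $\Omega=P\cap Q$, $\theta=1/16$, $R_1=P\setminus Q$ and $R_2=Q\setminus P$.
8. in outcome 1, cut between the two sets. In outcome 2, cut at $\Omega\cup R_i$.

**end**

Figure 1: One phase. Cells are restricted to $V\setminus\Omega$ when used. The phase may end earlier, at any cut.

---

**Theorem 4.1** If Step 2 succeeds, the phase ends by Step 8. It creates $O(\log n)$ passive patches and makes $O(\log^2n)$ cuts outside SETTLE.

**Proof:** By Lemmas 3.4 and 3.3, each iteration of Step 3 leaves both the previous $P$ and $U_j$ inside the new $P$. At Step 4, therefore, $P$ contains every $U_j$, and the cells cover $V\setminus P$.

At most $2h\le4L$ patches created in Step 3 remain. They are passive, so their parts outside $P$ are disjoint by (I1). An edge between different cells did not exist when the cells were recorded, so it lies in one of these patches. Hence Lemma 4.2 applies. In outcome 1 the instance is settled, so the cut is allowed, and it ends the phase by (E1). In outcome 2 the cells of Step 6 have weight at most $16L\eta=1/16$.

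After Step 6, Lemma 3.4 shows that these cells cover $V\setminus(P\cap Q)$, and that edges between different cells lie inside $P$ or inside $Q$. So Lemma 4.2 applies again. In outcome 1, one set meets $P$ and the other meets $Q$, so the cut is allowed and (E1) applies. In outcome 2, $\Omega\cup R_i$ is $P$ or $Q$, and (E2) applies.

The counts follow because SETTLE and RESOLVE are called $O(L)$ times. ∎

## 5 Complexity of the Overall Procedure

A recursive call proceeds as follows.

1. If $\Gamma$ is complete, return any ordering of $V\setminus C$.
2. Among the vertices that lie in one or two patches and in no edge item, group those with identical sets of patches. Keep one vertex of each group, as in Lemma 2.2.
3. Run a phase, solving the resulting calls in parallel.
4. Assemble the solution by Theorem 2.1 and Lemma 2.2.

**Proof of Theorem 1.1:** The validity of the cuts and of (I1) and (I2) does not depend on the success of the random choices, so any output is correct. We restart if a step cannot be carried out or the bounds below are exceeded. There are polynomially many random experiments, each with failure probability an arbitrarily small inverse power of $n$. It thus suffices to analyze a run in which they all succeed.

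*Depth.* Each phase reduces the number of non-edges by a factor $1-\eta$, so there are $O(\eta^{-1}\log n)=O(\log^2n)$ generations of calls. Along any branch of the recursion, at most $r=O(\log^3n)$ passive patches are created. Each cut in SETTLE destroys one in every child, so the branch has at most $r$ such cuts. It has $O(\log^4n)$ other cuts, rounds and operations. Each costs $O(\log n)$ depth, including the later assembly of the solution. The total depth is $O(\log^5n)$.

*Work.* Consider the calls of one generation whose graphs are not complete. At a cut, the sets $V\setminus C$ of the children are disjoint subsets of that of the parent. This set is nonempty when the graph is not complete. Hence there are at most $n$ such calls.

Each edge item belongs to at most one of these calls. Their total $\Psi$ is at most $2m$ by Lemma 3.2(4). Except in the initial call, their graphs are connected, so no vertex has load zero. After Step 2 their vertices are of three kinds:

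- those of load at least three, at most $2m$ in total;
- other vertices lying in an edge item, at most $2m$ in total;
- the rest, $O(r^2)$ per call.

The size of an instance is at most $\Psi+3|V|$, so the generation has total size $O(m+nr^2)$. Sizes do not increase during a phase. A phase on an instance of size $s$ therefore takes $s\log^{O(1)}n$ work, including the construction of its children and their Steps 1 and 2. Summing over the generations gives $(n+m)\log^{O(1)}n$. ∎

## 6 Backward Selection

Let $p$ be a strictly positive distribution on finitely many finite-valued variables. Its independence graph $G$ joins two variables unless they are independent given all the others. *Lossless backward selection* starts from the saturated model and deletes edges one at a time. It keeps the model decomposable and its KL divergence from $p$ zero, and stops when no such deletion is possible.

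**Corollary 6.1** Given $G$, a perfect ordering whose filled graph is a possible final model of lossless backward selection can be computed within the bounds of Theorem 1.1.

**Proof:** By the Hammersley–Clifford theorem, a graph $H$ has divergence zero iff $G\subseteq H$ [Lau96]. Any two nested chordal graphs on the same vertices are joined by single-edge deletions through chordal graphs [RTL76, FL89]. The possible final models are therefore exactly the minimal triangulations of $G$. ∎

Finding a final model appears to be easier than recognizing one. The *Orthogonal Vectors conjecture* states that for each $\epsilon>0$ there is a $c$ such that no randomized algorithm decides in $O(N^{2-\epsilon})$ time whether two of $N$ given vectors in $\{0,1\}^{\lceil c\log N\rceil}$ are orthogonal. It follows from the randomized Strong Exponential Time Hypothesis [Wil05]. The two reductions below are in the spirit of those for minimum degree orderings [CFF21].

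**Theorem 6.1** Under this conjecture, for no $\epsilon>0$ can one decide in $O((n+m)^{2-\epsilon})$ time whether a given elimination ordering is minimal.

**Proof:** Take a set $U$ with one vertex per vector, and a vertex for each coordinate. Join each vector to the coordinates where it is 1. Add a vertex $z$ adjacent to all of $U$. The graph has $O(N\log N)$ edges. Order the coordinates first, then $z$, then $U$.

The filled graph adds exactly the pairs in $U$. An edge can be deleted from a chordal graph, preserving chordality, iff it lies in exactly one maximal clique [Lau96]. The maximal cliques here are $N[z]$ and the closed neighborhoods of the coordinates. A pair in $U$ is thus deletable iff its vectors are orthogonal. By the single-edge property used in Corollary 6.1, the ordering is minimal iff there is no orthogonal pair. ∎

## 7 Mixed Graphs

A graph with discrete and continuous vertices is strongly decomposable iff it has a perfect ordering with the continuous vertices first [Lau96]. The stepwise updates of [DGJ01] carry over to this setting. Under the same conjecture, Theorem 1.1 does not.

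**Theorem 7.1** Under the Orthogonal Vectors conjecture, no algorithm running in $O((n+m)^{2-\epsilon})$ time, with $\epsilon>0$, finds an ordering that has the continuous vertices first and whose filled graph is an inclusion-minimal strongly decomposable supergraph of a given mixed graph.

**Proof:** Use the previous graph without $z$, with the coordinates continuous and $U$ discrete. Let $u$ be the first discrete vertex of such an ordering. If $u$ is orthogonal to no other vector, then eliminating the coordinates and $u$ makes $U$ a clique.

If some pair is orthogonal, adding all the other pairs in $U$ already gives a strongly decomposable graph, so a minimal one cannot make $U$ a clique. Hence an orthogonal pair exists iff $u$ belongs to one. This can be checked in $O(N\log N)$ time. ∎

## 8 Conclusions

Given the independence graph of a positive distribution, a model at which lossless backward selection stops can be found in polylogarithmic depth, with work within logarithmic factors of reading the input. The algorithm never has to solve the apparently quadratic problem of testing minimality, because it chooses separators whose overlaps are already cliques. We leave open whether it can be derandomized, and whether similar bounds hold for the forward problem of finding a maximal chordal subgraph.

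## A Proofs of Theorem 2.1 and Lemma 2.2

**Proof of Theorem 2.1:** Let $H_D$ be the minimal triangulation associated with $\sigma_D$. Let $H$ be the union of the $H_D$ and the complete graph on $Z$. Then $H$ contains $\Gamma$, and $H[N[D]]=H_D$.

In the stated ordering followed by $C$, the later neighbors of a vertex listed in $\sigma_D$ are exactly its later neighbors in $H_D$. The later neighbors of any other vertex lie in the clique $Z$ or in the clique $C$. So the ordering is perfect for $H$.

Suppose that $\Gamma\subseteq H'\subseteq H$ with $H'$ chordal. Then $Z$ is a clique of $H'$. Otherwise $Z$ is a minimal separator with two nonadjacent vertices, and shortest paths between them through two full components form a chordless cycle. Consequently $H'[N[D]]$ is a triangulation of $\Gamma_D$ inside $H_D$, and equals $H_D$. Thus $H'=H$. ∎

**Proof of Lemma 2.2:** Let $H'$ be the given minimal triangulation of $\Gamma'$. Form $H$ by replacing each vertex with a clique consisting of its class. The later neighbors of a vertex have their representatives in a single clique of $H'$, so the extended ordering is perfect for $H$.

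Let $H''$ be chordal with $\Gamma\subseteq H''\subseteq H$. On any set with one vertex from each class, $H''$ induces a triangulation of a copy of $\Gamma'$ inside a copy of $H'$. It therefore agrees with $H$ on that set. Edges within classes belong to $\Gamma$, so $H''=H$. ∎

## B Correctness of the Operations on Instances

### B.1 Proof of Lemma 3.1

Sorting, prefix sums, spanning forests and tree preorders take $O(\log n)$ depth and $O(s\log n)$ work on a CRCW PRAM, for inputs of size $s\le n^{O(1)}$ [JaJ92].

For part 1, replace the part of each item in $U$ by a star. This gives a subgraph of $\Gamma[U]$ with the same components and $O(s)$ edges. Each item meets at most one component, so all neighborhoods can be read from the items. For part 2, take minima first within items and then over the items of each vertex.

For part 3, first count the neighbors supplied by $P$, $Q$ and the passive patches. By (I2), this also accounts for the active patches.

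- If $v\notin P$, it lies in at most one passive patch $R$. The count follows from $|U\cap R|$, $|U\cap Q|$ and $|U\cap R\cap Q|$.
- If $v\in P\setminus Q$, take $|U\cap P|+\sum_{R\ni v}|(U\cap R)\setminus P|$, summing over passive patches. The sets counted are disjoint by (I1).
- If $v\in P\cap Q$, use the same expression with $P\cup Q$ in place of $P$.

Subtract $v$ itself if it was counted. Then add the edge items not contained in $P$, $Q$ or a passive patch. An edge not inside $P$ has an endpoint lying in at most one passive patch, so this takes a constant number of membership tests per edge.

To find a nonadjacent pair, use the counts to find $u\in U$ with a non-neighbor in $U'$, and then compute $N[u]$. ∎

### B.2 Proof of Lemma 3.4

We first move $P_0$ into $Q$. Write $X=P_0\setminus Q$, evaluated in the current instance. It is a subset of $P$ and never grows. One iteration starts with $k=|X|>0$ and ends with $|X|\le2k/3$. Call a vertex outside $P$ *small* if it has fewer than $k/3$ neighbors in $X$ at the start of the iteration.

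**Step 1.** If $Q\setminus P$ has no small vertex, go to Step 2. Otherwise take one, and let $W$ be its component in the subgraph of small vertices. Order $W$ from that vertex so that all prefixes are connected. Let $B$ be the shortest prefix with $|N(B)\cap X|\ge k/3$, or $B=W$ if there is none. In either case $|N(B)\cap X|<2k/3$.

The set $A=X\setminus N(B)$ is a nonempty subset of $P$ and is apart from $B$, which meets $Q$. Cut at $Z(A,B)$.

In a child not containing $A$, the new $X$ lies in $N(B)$ and the iteration ends. In the child containing $A$, the clique $P$ is unchanged, $Q$ becomes $N(D)\subseteq N(B)$, and $X$ becomes $A$. If $|N(B)\cap X|$ was at least $k/3$, the iteration again ends. Otherwise $B=W$, so the new $Q\setminus P$ has no small vertex, and we go to Step 2.

**Step 2.** Every vertex of $Q\setminus P$ now has at most $2k/3$ non-neighbors in $X$. If none has any, then $Q\cup X$ is a clique, and we replace $Q$ by it.

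Otherwise choose $y\in Q\setminus P$ with the most non-neighbors in $X$. Put $A=X\setminus N(y)$ and cut at $Z(A,\{y\})$. In the child containing $A$, the set $X$ becomes $A$, which has at most $2k/3$ vertices.

Any other component $D$ is apart from $A$, and so misses $P$. If its child replaced $Q$ by $N(D)$, then $X$ is empty. If it replaced $P$, then the new $Q\setminus P$ is $Q\cap D$. Each vertex of this set is nonadjacent to all of $A$, so by the choice of $y$ it is adjacent to all of $X\setminus A$. Since $A$ is absent from this child, $Q\cup X$ is a clique, and we replace $Q$ by it.

After $O(\log n)$ iterations, $P_0\subseteq Q$. We then repeat with the roles of $P$ and $Q$ exchanged. Enlarging either clique preserves (I1) and (I2). No surviving vertex ever leaves $P$ or $Q$, so the remaining claims follow from Lemma 3.2(2). ∎

## C Proof of Lemma 4.1

### C.1 Invariants

We maintain sets $T\subseteq F\subseteq V$, initially both equal to $V$. At every cut, including those in SETTLE, both are intersected with the component $D$ in which the phase continues. We may also *retire* a clique contained in $T$, by removing it from $T$ and $F$ without changing the instance.

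Call the components of $\Gamma[F\setminus T]$ *clusters*. We maintain two invariants.

- **(C1)** Every cluster has weight less than $\eta$.
- **(C2)** Every cluster $J$ with a neighbor in $T$ has a *partner*: a connected set $B$ of $\Gamma$, apart from $J$, with $N(J)\cap T\subseteq N(B)$.

Initially there are no clusters, and retiring a clique does not change them.

At a cut, each new cluster $J'$ lies in an old cluster $J$, so (C1) persists. If $J'$ has a neighbor in $T$, take a partner $B$ of $J$; we claim that $B\cap N[D]$ is a partner of $J'$. It is connected in $\Gamma_D$, because a path that leaves $N[D]$ leaves and returns through the clique $N(D)$. Vertices of $D$ keep their neighborhoods. So this set is still apart from $J'$, and still contains a neighbor of every remaining vertex of $N(J')\cap T$.

We show below that a round reduces $|T|$ by a factor of $0.99$ or ends the phase. After at most $L$ rounds $T$ is empty, and (C1) bounds the weights of the components of $\Gamma[F]$.

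All cuts in these rounds are at minimal separators. By Lemma 3.2(1), a surviving vertex that left $F$ at a cut lies from then on in some patch created during these rounds. Each round retires at most one clique or leaves at most two new patches. Hence at most $2L$ cliques have union $V\setminus F$, as required.

### C.2 One Round

Let $k=|T|$. We execute the first case that applies. Every cut is made in a settled instance and is followed by SETTLE.

**Case 1: $k\le100$.** Retire one vertex of $T$.

**Case 2: some cluster $J$ has at least $0.01k$ neighbors in $T$.** By (C2), some component $B$ of $\Gamma-N[J]$ is a partner. Find one and cut at $Z(J,B)$. All of $N(J)\cap T$ lies in the separator and leaves $T$.

**Case 3: at least $0.01k$ vertices of $T$ are dense,** meaning that they have at least $0.01k$ neighbors in $T$. If the dense vertices form a clique, retire it. Otherwise cut between two nonadjacent ones. Every component misses the closed neighborhood of one of them.

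For the remaining cases, define the *star* $S(t)$ of $t\in T$ to be $t$ together with the clusters adjacent to it. Put $\rho(t)=N[S(t)]\cap T$. Then $u\in\rho(t)$ iff $u$ and $t$ are equal, adjacent, or adjacent to a common cluster. This relation is symmetric.

Sample $O(\log n)$ independent uniform vertices $u\in T$, and compute their sets $\rho(u)$ in parallel. Let $T^*$ consist of the vertices lying in at least three quarters of these sets. By symmetry and Hoeffding's inequality, with high probability
$$|\rho(t)|\ge0.7k\quad(t\in T^*),\qquad |\rho(t)|<0.8k\quad(t\in T\setminus T^*).$$
Call the components of $\Gamma[F\setminus T^*]$ *regions*. Each cluster lies in a single region.

**Case 4: $|T^*|\ge0.4k$.** Choose independent uniform $t,t'\in T^*$. Let $A$ consist of $t$ and the clusters adjacent to $t$ but not to $t'$. Define $B$ symmetrically. If $t'\notin N[t]$, these sets are connected and apart. We claim that with probability at least $4/5$ this holds and each set has at least $0.18k$ neighbors in $T$.

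Since Case 3 does not apply, each of $t,t'$ is dense with probability at most $1/40$. Fix a $t$ that is not dense. Then $|N[t]\cap T|<0.02k$, so $t'\in N[t]$ with probability at most $1/20$.

There are at least $0.68k$ vertices $u\in\rho(t)\setminus N[t]$. For each, fix a cluster adjacent to both $t$ and $u$. Since Case 2 does not apply, that cluster is adjacent to $t'$ with probability at most $1/40$. By Markov's inequality, this happens for $k/2$ or more of the vertices $u$ with probability at most $1/20$. Otherwise $|N(A)\cap T|\ge0.18k$. The same argument applies to $B$, and the total failure probability is at most $2/40+3/20=1/5$.

We try $O(\log n)$ pairs in parallel and cut at $Z(A,B)$ for a successful one. Every component misses $N[A]$ or $N[B]$.

**Case 5: some region $W$ has $|N[W]\cap T|\ge0.1k$.** Since Case 2 does not apply, $W$ meets $T$. List $W\cap T$ as $t_1,t_2,\dots$ in the preorder of a spanning tree of $W$ rooted in $T$. Each $t_i$ after the first is adjacent to, or shares a cluster with, its nearest ancestor in $T$. The sets $S(t_1)\cup\dots\cup S(t_i)$ are therefore connected, and the last of them is $W$.

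Let $A$ be the first of these sets with $|N[A]\cap T|\ge0.1k$. We find it by labeling each cluster with its first adjacent $t_i$ and using Lemma 3.1(2). Each star contributes fewer than $0.8k$ vertices, so $|N[A]\cap T|<0.9k$. Also $N(A)\cap F\subseteq T$.

If $\Gamma[F\setminus N[A]]$ has a component $B$ of weight at least $\eta$, cut at $Z(A,B)$. By (E1), the phase can continue only in a component apart from $A$, so $T$ loses at least $0.1k$ vertices.

Otherwise replace $T$ by $T\cap N[A]$. The new clusters are the old clusters inside $A$, which keep their partners, and the components of $\Gamma[F\setminus N[A]]$. The latter have weight less than $\eta$ and have $A$ as a partner.

**Case 6: none of the above.** If two regions have weight at least $\eta$, cut between them, ending the phase by (E1).

Otherwise mark the region of weight at least $\eta$, if there is one. Also mark one region adjacent to every vertex of $T^*$, if there is one. Replace $T$ by $T^*$ together with the vertices of $T$ in marked regions. The new size is less than $0.4k+0.2k$.

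The new clusters are the old clusters inside marked regions, which keep their partners, and the unmarked regions. Thus (C1) holds. An unmarked region $W$ has all its neighbors in the new $T$ inside $T^*$, and it remains to find its partner.

If some region is adjacent to all of $T^*$, the marked one is a partner of $W$. If not, choose $t\in T^*\setminus N(W)$, and let $B$ consist of $t$ and the regions adjacent to it. This set is connected and apart from $W$. For any $t'\in N(W)\cap T^*$,
$$|\rho(t)\cap\rho(t')|\ge0.4k>|T^*|,$$
where $\rho$ refers to the old $T$. So this intersection contains a vertex outside $T^*$. The region of that vertex is adjacent to both $t$ and $t'$, and hence $t'\in N(B)$. This proves (C2).

Each case uses a constant number of batches of $O(\log n)$ parallel basic operations, which gives the stated depth and work. ∎
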